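# Rank-One Decomposition for Two Quadratic Forms: A Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a real positive semidefinite matrix of rank $r$ is orthogonal to two symmetric matrices. Ai and Zhang showed that it is a sum of $r$ rank-one terms, all but two of which are orthogonal to both matrices. We ask how many terms are needed to remove the two exceptions, in the cases where they can be removed at all. For $r\times r$ matrices the worst-case answer is at least $\frac{5}{18}r^2-7r$. Thus Carathéodory's bound $r(r+1)/2$ has the right order for two constraints, whereas $r$ terms suffice for one. The proof turns each corner of a suitable hyperbolic plane curve into a term that no decomposition can avoid. It also yields CDT subproblems in $n$ variables, for every $n\equiv5\pmod{12}$, with more than $\frac5{18}n^2$ global optimal solutions, all nondegenerate. Conversely, over two ellipsoids with a common interior point, a finite optimal set has at most $\frac38n^2+O(n)$ elements.

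**Keywords:** Matrix rank-one decomposition, CDT subproblem, Carathéodory number, hyperbolic polynomial.

**Mathematics Subject Classification:** 90C20, 90C22, 15A63, 14P25.

## 1 Introduction

Given real symmetric matrices $A_1,\dots,A_m$ and $X\succeq0$, we study decompositions

$$X=x_1x_1^T+\cdots+x_Nx_N^T,\qquad A_i\bullet x_jx_j^T=0\quad\text{for all }i,j. \tag{1.1}$$

We call such a decomposition *balanced*. It is the usual device for recovering solutions of a quadratic program from its semidefinite relaxation. If $X$ has a balanced decomposition, the least possible $N$ is the *length* of $X$. Let $L_m(r)$ be the largest length that occurs for $r\times r$ matrices. Carathéodory's theorem gives $L_m(r)\le r(r+1)/2$.

Sturm and Zhang [23] proved that for $m=1$ the length equals the rank, so $L_1(r)=r$. For $m=2$, Ai and Zhang [4, Theorem 3.4] came within two terms of the same conclusion. If $A_1\bullet X=A_2\bullet X=0$, then $X$ is a sum of $\operatorname{rank}(X)$ rank-one terms, of which at most two violate (1.1). This result underlies their characterization of strong duality for the subproblem of Celis, Dennis and Tapia (CDT) [10]. Damm and Faßbender [11] obtained it in the language of matrices with zero diagonal, and further variants appear in [2, 3].

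A balanced decomposition need not exist when $m=2$. The pairs $(A_1,A_2)$ for which it always exists are characterized in [5], and for those pairs the length again equals the rank [17]. When $r=4$ and the two quadrics meet in a smooth curve, the results of Baldi, Blekherman and Sinn [6] show that five terms suffice. Quadratic lengths are known when the number of constraints grows with $r$, as for second moments on a cube [13]. We know of no earlier superlinear lower bound for a fixed number of constraints.

One might therefore expect that the two exceptional terms, when they can be removed, can be removed at a small cost. We show that this is false:

$$\tfrac5{18}r^2-7r\ \le\ L_2(r)\ \le\ \tfrac12r(r+1).$$

The construction also bears on the CDT subproblem itself. That problem can be solved to any prescribed accuracy in polynomial time [7], and a duality gap is always witnessed by a matrix of rank two [4]. Nevertheless, we show that it can have quadratically many isolated global solutions, and we give an upper bound of the same order for finite optimal sets. The leading constants remain undetermined in both questions.

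The closest earlier work is that of Degtyarev, Itenberg and Kharlamov [12]. They proved that the maximal number of components of a nonsingular intersection of three real quadrics in $\mathbb P^n$ lies between $\frac14n^2+O(n)$ and $\frac38n^2+O(n)$. Orevkov [21] pursued the underlying problem on plane curves further, and we claim nothing new about the number of components. Many components yield many local minima, but at unrelated heights. A bound on the length requires the minima to be global simultaneously, and their rank-one matrices to be linearly independent. For this we need indefinite determinantal representations of *singular* curves. We obtain them from the nonsingular case in [12] by a compactness argument.

Section 2 gives a certificate of nonnegativity on the intersection of two quadrics. Section 3 constructs hyperbolic curves with many corners, and Section 4 converts their corners into common zeros of three quadratic forms. The lower bound on the length is proved in Section 5. Section 6 treats the CDT subproblem.

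We write $\mathcal S^{r\times r}$ for the real symmetric $r\times r$ matrices, $A\bullet B=\operatorname{tr}AB$, and $\operatorname{ind}A$ for the number of negative eigenvalues of $A$. The restriction of the quadratic form $A$ to a subspace $W$ is $A|_W$. A *node* of a plane curve is a double point with distinct tangents.

## 2 A certificate of nonnegativity without a convex Lagrangian

For $A_0,A_1,A_2\in\mathcal S^{r\times r}$ and $p=(\lambda,y)\in\mathbb R\times\mathbb R^2$, put

$$H(p)=\lambda A_0+y_1A_1+y_2A_2 .$$

We call $H$ a *pencil* and abbreviate $H(1,y)$ to $H(y)$. Each $x\in\mathbb R^r$ defines an affine function $\ell_x(y)=x^TH(y)x$.

Lagrangian duality looks for a single $y$ with $H(y)\succeq0$. The next lemma uses a convex set of multipliers instead. Certificates of this kind were obtained by topological methods in [1, 8]. The proof below is elementary and makes no smoothness assumption.

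**Lemma 2.1.** *Let $\Omega\subset\mathbb R^2$ be compact and convex with $0\in\operatorname{int}\Omega$. Suppose that*

$$\operatorname{ind}H(0)=2,\qquad \operatorname{ind}H(y)\le1\quad\text{for all }y\in\partial\Omega. \tag{2.1}$$

*Then $\max_{\Omega}\ell_x\ge0$ for every $x\in\mathbb R^r$. If the maximum equals $0$, then $H(y)x=0$ for some $y\in\Omega$. Moreover, $\operatorname{ind}H(y)=1$ on $\partial\Omega$.*

**Proof.** For a two-dimensional subspace $\Pi$, let

$$S_\Pi=\{y\mid H(y)|_\Pi\prec0\}.$$

This set is open and convex, and it misses $\partial\Omega$ by (2.1). Hence

$$S_\Pi\cap\Omega\ne\emptyset\ \Longrightarrow\ S_\Pi\subset\operatorname{int}\Omega. \tag{2.2}$$

For the first claim we may assume $x^TA_0x<0$. Since $\operatorname{ind}A_0=2$, the vector $x$ lies in a plane $\Pi$ on which $A_0$ is negative definite. By (2.2), $S_\Pi$ is bounded. Consequently no form $(y_1A_1+y_2A_2)|_\Pi$ with $y\ne0$ is semidefinite. It follows that the restrictions of $A_0,A_1,A_2$ are a basis of the three-dimensional space of forms on $\Pi$.

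In this basis, the coefficient of $A_0$ never vanishes on the connected set of nonzero negative semidefinite forms, so it is positive there. Take a negative semidefinite form of rank one that vanishes at $x$. After positive scaling it equals $H(y)|_\Pi$ for some $y$. The segment $[0,y)$ lies in $S_\Pi$, so $y\in\Omega$, and $\ell_x(y)=0$.

Next suppose that the maximum is $0$, and let $E=\{y\in\Omega\mid\ell_x(y)=0\}$. The set $\{H(y)x\mid y\in E\}$ is compact and convex. If it missed the origin, there would be a vector $w$ with $w^TH(y)x<0$ on $E$. For small $t>0$ the function

$$\ell_{x+tw}(y)=\ell_x(y)+2t\,w^TH(y)x+t^2\ell_w(y)$$

would then be negative on all of $\Omega$, contradicting the first claim.

Finally, suppose that $H(y)\succeq0$ for some $y\in\partial\Omega$. The origin lies between $y$ and another boundary point $y'$. A plane on which $H(0)$ is negative definite is then also negative definite for $H(y')$, contradicting (2.1). $\square$

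In particular, (2.1) implies that $x^TA_0x\ge0$ whenever $x^TA_1x=x^TA_2x=0$.

**Example 2.2.** Let $\Omega$ be a triangle around the origin, given by affine inequalities $l_1,l_2,l_3\ge0$. The pencil

$$H(y)=\begin{bmatrix}0&l_3&l_2\\ l_3&0&l_1\\ l_2&l_1&0\end{bmatrix}$$

has trace $0$ and determinant $2l_1l_2l_3$, so it satisfies (2.1). Its kernels at the three corners are the coordinate axes, and these are exactly the common zeros of $A_0,A_1,A_2$. We shall reproduce this picture with quadratically many corners.

## 3 Hyperbolic curves with many corners

A real form $F(\lambda,y)$ in three variables is *hyperbolic* if $F(1,0)>0$ and $F(\cdot,y)$ has only real roots for every $y\in\mathbb R^2$. Let $\lambda_{\max}(y)$ be the largest root, and put

$$\Omega_F=\{y\mid\lambda_{\max}(y)\le1\}.$$

By Gårding's theorem [15], $\Omega_F$ is convex, and every real line through its interior meets the projective curve $F=0$ only in real points.

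**Definition 3.1.** *A hyperbolic form $F$ has Property $\mathcal C_N$ if:*

**(1)** *$\lambda_{\max}(y)>0$ for all $y\ne0$, so that $\Omega_F$ is compact;*

**(2)** *the complex projective curve $F=0$ has exactly $N$ singular points;*

**(3)** *these points are nodes with two real branches, located at $(1,y^1),\dots,(1,y^N)$ with $y^j\in\partial\Omega_F$.*

We shall use the following classical fact twice; see, e.g., [14].

**Fact 3.2.** *The singular points of a reduced complex plane curve of degree $r$ impose linearly independent conditions on the forms of any degree at least $r-2$.*

Indeed, the conductor ideal twisted by $r-3$ is the direct image of the canonical sheaf of the normalization. Every higher twist therefore has vanishing first cohomology.

Our curves are built from the extremal polynomials of Davenport and Stothers [22]. The general idea of obtaining real curves with many nodes from graphs on the sphere is known; see, e.g., [9].

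**Lemma 3.3.** *Let $k\ge1$ be odd and $\nu=(5k-1)/2$. For every sufficiently small $\eta>0$ there are real polynomials $u,v,D$, with $\deg u\le2k$ and $\deg v\le3k$, such that*

$$u(t)^3-v(t)^2=D(t)\prod_{i=1}^{\nu}(t-i\eta)^2,$$

*where $D>0$ on $\mathbb R$ and $v(i\eta)>0$ for $i=1,\dots,\nu$.*

**Proof.** In the upper half-plane draw a rooted tree with $k$ vertices in which every vertex has zero or two children. Attach a small loop to each childless vertex. Add the mirror image in the lower half-plane, and join the two roots by a symmetric edge. The resulting graph on the sphere has $2k$ vertices of degree three and $3k$ edges. It has $k+1$ faces with one side and one face with $5k-1$ sides.

By the Riemann existence theorem (see [19, Chapter 2]), this graph is realized by a rational function $\beta$ of degree $6k$ with the following properties:

- $\beta$ has a triple zero at each vertex;
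- $\beta-1$ has a double zero at the midpoint of each edge;
- $\beta$ has one pole in each face, whose order is the number of sides.

The mirror symmetry induces an antiholomorphic involution $\sigma$ with $\beta\circ\sigma=\bar\beta$. It fixes the pole in the large face, and it moves every vertex and every other pole. Choose the coordinate so that $\sigma$ is complex conjugation and the fixed pole is at infinity. Then

$$\beta=\frac{a^3}{a^3-b^2},$$

where $a,b$ are coprime monic real polynomials of degrees $2k,3k$, and $\deg(a^3-b^2)=k+1$. Neither $a$ nor $a^3-b^2$ has a real root. Since $a>0$ and $b$ has a real root, $a^3-b^2>0$ on $\mathbb R$. (For $k=1$ one may take $a=t^2+2$ and $b=t^3+3t$.)

Put $u_0=t^{2k}a(1/t)$ and $v_0=t^{3k}b(1/t)$. These polynomials are coprime, $\deg u_0=2k$, and $u_0(0)=v_0(0)=1$. Also

$$u_0^3-v_0^2=t^{2\nu}D_0,\qquad \deg D_0=k+1,\qquad D_0>0\text{ on }\mathbb R.$$

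Let $\Psi(u,v,\eta)\in\mathbb R^{2\nu}$ be the remainder of $u^3-v^2$ on division by $\prod_i(t-i\eta)^2$. Then $\Psi(u_0,v_0,0)=0$. The derivative of $\Psi$ in $(u,v)$ at this point is

$$(\dot u,\dot v)\mapsto 3u_0^2\dot u-2v_0\dot v\equiv\frac{v_0}{u_0}\,(3v_0\dot u-2u_0\dot v)\pmod{t^{2\nu}}.$$

By coprimality, $3v_0\dot u-2u_0\dot v$ ranges over all polynomials of degree at most $5k$, so the derivative is onto. The implicit function theorem gives solutions of $\Psi=0$ that tend to $(u_0,v_0)$ as $\eta\to0$. The quotient $D$ has degree at most $k+1$ and tends to $D_0$. The sign conditions therefore hold for small $\eta$. $\square$

**Theorem 3.4.** *For every odd $k\ge1$ there is a hyperbolic form of degree $6k$ that has Property $\mathcal C_N$ with $N=2k(5k-1)$.*

**Proof.** We first construct the real nodes, and then remove any nonreal singular points.

*Part 1. The real nodes.* Let $d=2k$, let $T_d$ be the Chebyshev polynomial, and let $c=\cos(\pi/(2d))$ be its largest root. Apply Lemma 3.3 with $\eta$ so small that the numbers $\lambda_i=\sqrt{c^2+i\eta}$, $1\le i\le\nu$, satisfy $0<T_d(\lambda_i)<1/2$.

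The cubic $Y^3-3u(t)Y+2v(t)$ has discriminant $108(u^3-v^2)$. It therefore has real roots $Y_1(t)\ge Y_2(t)\ge Y_3(t)$, which are distinct unless $t=i\eta$ for some $i$. At such a point the cubic equals $(Y-w)^2(Y+2w)$ with $w^3=v(t)>0$, so $Y_1=Y_2>Y_3$. The discriminant has a zero of order exactly two there. Thus the two upper roots form two analytic graphs crossing transversally. In particular, each $Y_l$ is locally Lipschitz.

Identify $y$ with $y_1+\mathrm iy_2$, write $t=\lambda^2/|y|^2-c^2$, and define

$$G=|y|^dT_d(\lambda/|y|)-\tfrac12\operatorname{Re}y^d,$$

$$F=G^3-3\delta^2|y|^{4k}u(t)\,G+2\delta^3|y|^{6k}v(t).$$

Since $T_d$ is even, $F$ is a form of degree $6k$. Fix $\delta>0$ so small that $F(1,0)>0$ and

$$\delta|Y_l(\lambda^2-c^2)|<\tfrac12\quad(|\lambda|\le1,\ l=1,2,3),\qquad |T_d(\lambda_i)-\delta Y_1(i\eta)|<\tfrac12\quad(1\le i\le\nu).$$

On the unit circle we have

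$$F(\lambda,e^{\mathrm i\theta})=\prod_{l=1}^3\Big(T_d(\lambda)-\tfrac12\cos d\theta-\delta Y_l(\lambda^2-c^2)\Big). \tag{3.1}$$

Each factor has sign $(-1)^j$ at $\lambda=\cos(j\pi/d)$, $0\le j\le d$. So each factor vanishes in each of the $d$ intervals between these points. A common zero of two factors is a multiple root of $F$, because the factors are locally Lipschitz. This accounts for all $3d$ roots. Hence $F$ is hyperbolic, each factor has exactly one zero in each interval, and the multiplicity of a root is the number of factors that vanish there. Also $\lambda_{\max}>\cos(\pi/d)\ge0$ on the unit circle.

Multiple roots occur exactly when, for some $i$,

$$\lambda=\pm\lambda_i,\qquad \tfrac12\cos d\theta=T_d(\lambda_i)-\delta Y_1(i\eta).$$

The two signs give the same set of projective points. For each $i$ there are $2d$ values of $\theta$, so we obtain $2d\nu=N$ points. At each of them $\sin d\theta\ne0$, so $(t,G/\delta)$ are local coordinates. Each point is therefore a node whose two real branches are transversal to the $\lambda$-direction. The first factor in (3.1) is the smallest, so its zero in the top interval is the largest root. Thus $\lambda_i=\lambda_{\max}(e^{\mathrm i\theta})$, and the nodes lie on $\partial\Omega_F$. There are no other real singular points, and $F$ is reduced.

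*Part 2. The nonreal singular points.* We use a standard perturbation that goes back to Brusotti. By Fact 3.2 there is a real form $W$ of degree $6k$ that vanishes at the $N$ real nodes and at no other singular point. There are also real forms $W_1,\dots,W_N$ of that degree whose values at the nodes form the identity matrix.

In the chart $\lambda=1$, the function $F+\epsilon W+\sum_js_jW_j$ has a unique critical point near the $j$th node. Its critical value is analytic in $(\epsilon,s)$ and equals $s_j$ to first order. The implicit function theorem gives an analytic $s(\epsilon)=O(\epsilon^2)$ for which all $N$ critical values vanish. The resulting form $F_\epsilon=F+\epsilon W+O(\epsilon^2)$ retains the $N$ nodes.

For small real $\epsilon$, simple real roots remain real, and the two real branches at each node remain graphs over $\theta$. So $F_\epsilon$ is hyperbolic, satisfies (1), and has its $N$ real nodes on $\partial\Omega_{F_\epsilon}$.

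Near a nonreal singular point of $F$ we have $W\ne0$. There the equation $F_\epsilon(z)=0$ can be solved as $\epsilon=\tau(z)$ with $\tau$ holomorphic. The singular points of $F_\epsilon=0$ are the critical points of $\tau$ with value $\epsilon$. On a sufficiently small neighborhood the only critical value of $\tau$ is $0$. Hence $F_\epsilon$ has Property $\mathcal C_N$ for small $\epsilon\ne0$. $\square$

## 4 From corners to common zeros of three quadratic forms

The Helton–Vinnikov theorem [16] represents a hyperbolic form by a pencil that is positive definite inside $\Omega_F$. We need a pencil satisfying (2.1) instead. We rely on two published results.

**Fact 4.1** ([12, Section 3.5, Theorems 3.5.2 and 3.5.3]). *Let $F$ be a real form of even degree $r\ge4$ defining a nonsingular curve with real points. Let $\iota$ be a locally constant integer function on $\{p\in\mathbb R^3\mid F(p)\ne0\}$ that changes by $\pm1$ across the curve and satisfies $\iota(-p)=r-\iota(p)$. After an arbitrarily small perturbation of $F$, with $\iota$ carried along, there is a real symmetric $r\times r$ pencil $H$ such that $\det H$ is a nonzero multiple of $F$ and $\operatorname{ind}H=\iota$.*

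**Fact 4.2** ([18]). *If a symmetric $r\times r$ pencil has corank at most one at every point of $\mathbb C^3\setminus\{0\}$, then the entries of its adjugate span all forms of degree $r-1$.*

To see how Fact 4.2 follows from [18], note that these entries generate an ideal of codimension three. Józefiak's resolution of that ideal shows that the $r(r+1)/2$ entries satisfy no relation with constant coefficients. Their number is the dimension of the space of forms of degree $r-1$.

Passing to a limit in Fact 4.1 is not automatic, because indefinite pencils with bounded determinants may diverge. Lemma 2.1 supplies the bound that prevents this.

**Proposition 4.3.** *Let $F$ have even degree $r\ge4$ and Property $\mathcal C_N$. Then there is a real symmetric $r\times r$ pencil $H$ with $\det H=F$ that satisfies (2.1) for $\Omega=\Omega_F$.*

**Proof.** *Part 1. Approximation.* By Nuij's theorem [20], $F$ is a limit of hyperbolic forms $F_s$ whose roots are simple for every $y\ne0$. Such forms make up an open set, so we may take the curves $F_s=0$ to be nonsingular. The largest roots converge uniformly on the unit circle, so $\Omega_s:=\Omega_{F_s}$ converges to $\Omega_F$.

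Let $j(\lambda,y)$ be the number of roots of $F_s(\cdot,y)$ that exceed $\lambda$. Set

$$\iota=\begin{cases}2,&j=0,\\ j,&1\le j\le r-1,\\ r-2,&j=r.\end{cases}$$

After a further small perturbation of $F_s$, Fact 4.1 gives pencils $H_s$ with this index function. They have index two inside $\Omega_s$ and index one just outside, so they satisfy (2.1) on $\Omega_s$. We shall show that, after suitable congruences, a subsequence is bounded.

*Part 2. Normalization.* The curve $F=0$ has only nodes as singularities. Hence only finitely many lines are contained in it or meet it in fewer than $r-1$ distinct points. Choose a supporting line of $\Omega_F$ outside this finite set. It is a limit of lines through the interior, so all its intersections with the curve are real. At least $r-2$ of them are simple. Moving it slightly, we obtain a line that misses $\Omega_F$ and meets the curve in $r$ distinct points, at most two of which are nonreal.

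For this part and the next, use linear coordinates $(w_0,w_1,w_2)$ in which this line is $w_0=0$, the function $w_0$ is positive on $\{1\}\times\Omega_F$, and $(0,1,0)$ is off the curve. Write

$$H_s=w_0B_s+w_1C_s+w_2D_s.$$

For large $s$, the eigenvalues $\alpha_j$ of $C_s^{-1}D_s$ converge to distinct limits, and at most two are nonreal. The eigenvectors are orthogonal for the bilinear form $C_s$. After a real congruence, the quadratic form $w_1C_s+w_2D_s$ therefore becomes

$$\operatorname{Re}\big[(w_1+\alpha w_2)\zeta^2\big]+\sum_{\alpha_j\text{ real}}\pm(w_1+\alpha_jw_2)z_j^2. \tag{4.1}$$

Here $\zeta$ is a complex coordinate on a real plane, and the first term is absent if all eigenvalues are real.

Now $C_s$ and $D_s$ are bounded and $|\det C_s|=1$. It follows that $\det H_s$ converges to a positive multiple of $F$.

*Part 3. Boundedness.* The ratios $w_1/w_0$ and $w_2/w_0$ are uniformly bounded on $\Omega_s$. Lemma 2.1 therefore gives a constant $\kappa$ such that

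$$B_s\succeq-\kappa I\quad\text{for all large }s. \tag{4.2}$$

Consider $\partial(\det H_s)/\partial w_0$ at $(0,-\alpha_j,1)$. Up to a factor of fixed nonzero modulus, it equals $\prod_{i\ne j}(\alpha_i-\alpha_j)$ times the $j$th diagonal entry of $B_s$ in the complex eigenbasis. These diagonal entries are therefore bounded. In other words, the coefficients of the $z_j^2$ in $B_s$ are bounded, and on the $\zeta$-plane

$$B_s=\tau_s|\zeta|^2+\operatorname{Re}(\gamma_s\zeta^2)\quad\text{with }\gamma_s\text{ bounded}.$$

If the $\zeta$-plane is absent or $\tau_s$ is bounded, then $\operatorname{tr}B_s$ is bounded, and so is $B_s$ by (4.2).

Otherwise $\tau_s\to+\infty$ along a subsequence. By (4.2), the $z$-block of $B_s$ is bounded and the mixed entries are $O(\sqrt{\tau_s})$. Divide the two rows and the two columns belonging to $\zeta$ by $\sqrt{\tau_s}$. A subsequence of the rescaled pencils converges to

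$$\begin{bmatrix}w_0I_2&w_0E\\ w_0E^T&w_0B'+\Delta\end{bmatrix},\qquad \Delta=\operatorname{diag}\big(\pm(w_1+\alpha_jw_2)\big).$$

Its determinant is $\lim\tau_s^{-2}\det H_s=0$. But the same determinant equals

$$w_0^2\det\big(w_0(B'-E^TE)+\Delta\big),$$

which is a nonzero polynomial because $\det\Delta\not\equiv0$. This is a contradiction.

Hence a subsequence of $H_s$ converges to a pencil $H$, which we scale so that $\det H=F$. Return to the original coordinates. The matrix $H(0)$ is nonsingular, so its index is two. The index cannot increase in a limit, so it is at most one on $\partial\Omega_F$. $\square$

**Theorem 4.4.** *Let $F$ and $H$ be as in Proposition 4.3. Then $H$ has corank at most one on $\mathbb C^3\setminus\{0\}$. Let $x_j$ span $\ker H(y^j)$ for $j=1,\dots,N$. Then:*

**(1)** *the real common zeros of the forms $A_0,A_1,A_2$ are exactly the multiples of $x_1,\dots,x_N$;*

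**(2)** *the matrices $x_1x_1^T,\dots,x_Nx_N^T$ are linearly independent.*

**Proof.** The corank at a point is at most the multiplicity of the curve there. So we only need to exclude that $W=\ker H(y^j)$ is two-dimensional. Suppose that it is.

The direction from $y^j$ to the origin lies in an open sector that is locally contained in $\operatorname{int}\Omega_F$. It is therefore not tangent to either branch, and

$$\det H((1-\epsilon)y^j)=\det\big((1-\epsilon)H(y^j)+\epsilon A_0\big)$$

vanishes to order exactly two at $\epsilon=0$. Hence $A_0|_W$ is nonsingular. Comparing indices for small $\epsilon>0$ gives

$$2=\operatorname{ind}H(y^j)+\operatorname{ind}(A_0|_W).$$

Since $\operatorname{ind}H(y^j)=1$ by Lemma 2.1, there is an $x\in W$ with $\ell_x(0)<0$.

Take $z$ with $z^TH(y^j)z=-1$, and let $\Pi=\operatorname{span}(z,x)$. For $e\in\mathbb R^2$,

$$H(y^j+\epsilon e)|_\Pi=\begin{bmatrix}-1+O(\epsilon)&O(\epsilon)\\ O(\epsilon)&\epsilon\,\ell_x(y^j+e)\end{bmatrix}.$$

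So for every direction $e$ in the open half-plane $\ell_x(y^j+e)<0$, the point $y^j+\epsilon e$ lies in $S_\Pi$ for small $\epsilon>0$. This half-plane contains $e=-y^j$, so (2.2) gives $S_\Pi\subset\operatorname{int}\Omega_F$. The half-plane also contains a tangent direction of at least one of the two branches. By convexity $S_\Pi$ contains a small sector around that direction, so the branch enters $S_\Pi$. This is impossible, since $F(1,y)\neq0$ in $\operatorname{int}\Omega_F$. The corank assertion follows.

At a real point $p$ of the curve with kernel vector $x$, we now have $\operatorname{adj}H(p)=\gamma xx^T$ with $\gamma\ne0$. Jacobi's formula gives

$$\nabla F(p)=\gamma\,\big(x^TA_0x,\ x^TA_1x,\ x^TA_2x\big). \tag{4.3}$$

Thus every $x_j$ is a common zero. Conversely, let $x\neq0$ be a common zero. Then $\ell_x\equiv0$, so Lemma 2.1 gives $H(y)x=0$ for some $y\in\Omega_F$. By (4.3), $(1,y)$ is a singular point. This proves (1).

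A linear dependence among the $x_jx_j^T$ gives a relation $\sum_j\beta_j\operatorname{adj}H(y^j)=0$. By Fact 4.2, $\sum_j\beta_j\phi(1,y^j)=0$ for every form $\phi$ of degree $r-1$. Fact 3.2 then forces all $\beta_j$ to vanish, which proves (2). $\square$

## 5 The length of a balanced decomposition

**Theorem 5.1.** *Let $r\equiv6\pmod{12}$ and $N=\frac5{18}r^2-\frac13r$. There are $A_1,A_2\in\mathcal S^{r\times r}$ and $X\succeq0$ such that $X$ has length exactly $N$. Its balanced decomposition with $N$ terms is unique up to the order and the signs of the vectors. Consequently, for every $r\ge1$,*

$$\tfrac5{18}r^2-7r\le L_2(r)\le\tfrac12r(r+1).$$

**Proof.** Write $r=6k$ with $k$ odd, so that $N=2k(5k-1)$. Take $F$ from Theorem 3.4, and take $A_0,A_1,A_2$ and $x_1,\dots,x_N$ from Theorem 4.4. Put $X=\sum_jx_jx_j^T$. This decomposition is balanced, and $A_0\bullet X=0$.

Let $X=\sum_iz_iz_i^T$ be any balanced decomposition. Lemma 2.1 gives $z_i^TA_0z_i\ge0$ for each $i$. These numbers sum to zero, so they all vanish. By Theorem 4.4(1), each $z_i$ is a multiple of some $x_j$. By Theorem 4.4(2), the total coefficient of each $x_jx_j^T$ equals one. This proves the claims about length and uniqueness.

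Padding with zero rows and columns shows that $L_2$ is nondecreasing. For $r\ge6$ choose $s\equiv6\pmod{12}$ with $r-11\le s\le r$. Then

$$L_2(r)\ge\tfrac5{18}s^2-\tfrac13s\ge\tfrac5{18}r^2-7r.$$

For $r<6$ the lower bound is negative. $\square$

For example, the length is $8$ for $r=6$, $84$ for $r=18$, and $240$ for $r=30$.

No decomposition of this $X$ can have exactly one unbalanced term, because $A_1\bullet X=A_2\bullet X=0$. So every decomposition with fewer than $N$ terms has at least two. The two exceptions in [4, Theorem 3.4] can be removed in this example, but their number cannot be reduced at all until $N$ terms are allowed.

With more constraints the lower bound approaches Carathéodory's constant $1/2$.

**Proposition 5.2.** *For every $h\ge1$ there are infinitely many $R$ such that*

$$L_{2h}(R)\ge\Big(\frac12-\frac2{9h}\Big)(R-1)^2.$$

**Proof.** In the example of Theorem 5.1, let $U$ be the span of the $x_j$ and let $\rho=\dim U\le r$. Choose a linear functional $\psi$ that vanishes at no $x_j$, and rescale so that $\psi(x_j)=1$. The space

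$$\{(z_1,\dots,z_h)\in U^h\mid\psi(z_1)=\cdots=\psi(z_h)\}$$

has dimension $R=h(\rho-1)+1$. On it consider the $2h$ forms $z_i^TA_1z_i$ and $z_i^TA_2z_i$. On their common zero set, the form $\sum_iz_i^TA_0z_i$ is nonnegative and vanishes exactly at the multiples of the $N^h$ vectors $(x_{j_1},\dots,x_{j_h})$.

Evaluate quadratic forms at these vectors, viewing the result as a function of $(j_1,\dots,j_h)$. By Theorem 4.4(2) we obtain every function of a single index. For each pair of indices we also obtain the $(\rho-1)^2$-dimensional space spanned by products of linear functionals with mean zero. The corresponding rank-one matrices therefore span a space of dimension

$$K\ge1+h(N-1)+\binom h2(\rho-1)^2.$$

A generic positive combination of these finitely many matrices is not in the span of any $K-1$ of them. As in Theorem 5.1, its length is at least $K$.

Since $N-1\ge\frac5{18}(r-1)^2\ge\frac5{18}(\rho-1)^2$, the stated bound follows. Finally, $\rho(\rho+1)/2\ge N$, so $R\to\infty$ as $r\to\infty$. $\square$

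## 6 The optimal set of the CDT subproblem

We now consider

$$\begin{array}{lll}(CDT)&\text{minimize}&q_0(\xi)=\xi^TQ_0\xi-2b_0^T\xi\\ &\text{subject to}&q_1(\xi)=\xi^T\xi-1\le0,\\ &&q_2(\xi)=\xi^TQ_2\xi-2b_2^T\xi+c_2\le0,\end{array}$$

with $\xi\in\mathbb R^n$. Throughout this section $Q_2\succ0$ and the Slater condition holds. We call an optimal solution *nondegenerate* if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space.

**Theorem 6.1.** *Let $n=6k-1$ with $k$ odd. There is an instance of $(CDT)$ with exactly $N=2k(5k-1)>\frac5{18}n^2$ global optimal solutions. They are all nondegenerate, and the instance has a positive duality gap.*

**Proof.** Use the pencil from the proof of Theorem 5.1 with $r=n+1$, and write $\Omega=\Omega_F$.

*Part 1. The instance.* Just outside a smooth point of $\partial\Omega$, the matrix $H(y)$ is nonsingular of index one, because the determinant changes sign there. Pick such a point $a^1$, a line through $a^1$ that misses $\Omega$, and a second point $a^2$ on that line. Let $p_i=(1,a^i)$ and $M_i=H(p_i)$ for $i=1,2$.

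After a congruence, $M_1=\operatorname{diag}(-1,I_n)$. Define $q_i(\xi)=x^TM_ix$ for $i=1,2$, where $x=(1,\xi)$. If $a^2$ is close enough to $a^1$, then $Q_2\succ0$ and $\xi=0$ is a Slater point.

For $y\in\Omega$, expand $(1,y)$ in the basis $(1,0),p_1,p_2$. The first coefficient is positive, because $\Omega$ lies strictly on one side of the line. Put $p_0=(1,0)-\kappa(p_1+p_2)$. By compactness, for large $\kappa$ we have

$$(1,y)=w_0p_0+w_1p_1+w_2p_2\quad\text{with }w_0,w_1,w_2>0\quad\text{for all }y\in\Omega. \tag{6.1}$$

Let $M_0=H(p_0)$, and let $q_0(\xi)$ be $x^TM_0x$ with its constant term removed.

*Part 2. The optimal set.* Let $\xi$ be feasible. By Lemma 2.1 and (6.1), there are positive $w_i$ with

$$w_0\,x^TM_0x+w_1q_1(\xi)+w_2q_2(\xi)\ge0.$$

Thus $x^TM_0x\ge0$, and equality forces all three forms to vanish at $x$. In that case $x$ is a multiple of some $x_j$.

Conversely, $x_j^TM_1x_j=0$ implies that the first coordinate of $x_j$ is nonzero. We may therefore scale $x_j$ to $(1,\xi_j)$. The optimal set is exactly $\{\xi_1,\dots,\xi_N\}$.

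If strong duality held, an optimal dual matrix $M_0+\mu_1M_1+\mu_2M_2$ would annihilate every $x_j$. This contradicts the corank bound in Theorem 4.4.

*Part 3. Nondegeneracy.* The equation $H(y^j)x_j=0$ and (6.1) give the KKT conditions at $\xi_j$ with positive multipliers. In a basis beginning with $x_j$,

$$H(y)=\begin{bmatrix}0&(y-y^j)^T\Gamma^T\\ \Gamma(y-y^j)&H'(y)\end{bmatrix},$$

where $\Gamma$ has two columns and $J=H'(y^j)$ is nonsingular of index one. The quadratic part of $\det H$ at $y^j$ is a nonzero multiple of the form $\Gamma^TJ^{-1}\Gamma$. Since the node has two real branches, this form has one positive and one negative eigenvalue. Hence $\Gamma$ has rank two. The subspace $\ker\Gamma^T$ is the $J$-orthogonal complement of the range of $J^{-1}\Gamma$, so $J$ is positive definite on it.

The rank statement says that $M_1x_j$ and $M_2x_j$ are independent. Both are orthogonal to $(1,\xi_j)$, so their last $n$ coordinates, which are half the constraint gradients, are independent too. The definiteness statement says that $H(y^j)$ is positive definite on $\{M_1x_j,M_2x_j\}^\perp$ modulo $x_j$. This is the required second-order condition. $\square$

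By [4, Theorem 4.2], these instances have Property $\mathcal I$ of that paper. Their optimal relaxed matrix thus has rank two, however large the optimal set is.

The upper bound in [12] shows that the order of growth in Theorem 6.1 is the best possible.

**Proposition 6.2.** *If $n\ge4$ and the optimal set of $(CDT)$ is finite, then it has at most $\frac38n(n+2)+2n+8$ elements.*

**Proof.** If an optimal solution is interior to both ellipsoids, then $q_0$ is convex and the finite optimal set is a single point. Otherwise we sort the optimal solutions into three classes.

*Case 1. Exactly one constraint is active.* Let $\xi\ne\xi'$ be optimal with only $q_1$ active, and let $\mu,\mu'$ be their multipliers. Expanding each Lagrangian at its stationary point gives

$$(\xi-\xi')^T(Q_0+\mu I)(\xi-\xi')=0=(\xi-\xi')^T(Q_0+\mu'I)(\xi-\xi').$$

Hence $\mu=\mu'$. All these solutions therefore lie on the sphere

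$$\{\xi\mid q_1(\xi)=0,\ (Q_0+\mu I)\xi=b_0\},$$

on which $q_0$ is constant. Since they are isolated and $q_2$ is inactive, this sphere has at most two points. The same argument applies to $q_2$ after an affine change of variables. This class has at most four elements.

*Case 2. Both constraints are active, with dependent gradients.* Let $M_1,M_2$ be the homogenized constraint matrices. Then $(1,\xi)\in\ker(M_2-\mu M_1)$ for one of at most $n+1$ values of $\mu$. On the affine subspace defined by this condition we have $q_2=\mu q_1$, so its intersection with the unit sphere is feasible. The global minimizers of a quadratic function on a sphere form the intersection of that sphere with an affine subspace, so a finite set of them has at most two points. This class has at most $2(n+1)$ elements.

*Case 3. Both constraints are active, with independent gradients.* Near each such solution, $\{q_1=q_2=0\}$ is a manifold of dimension $n-2$ on which $q_0$ has a strict local minimum. Let $v^*$ be the optimal value, and take a regular value $v^*+\epsilon$ with $\epsilon>0$ small. The set

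$$\{q_1=q_2=0,\ q_0=v^*+\epsilon\}$$

has a separate compact component near each of these solutions. The three quadrics meet transversally along these components. The components therefore survive a small perturbation to a nonsingular complete intersection in $\mathbb P^n$.

By [12, Theorem 1.1.1], such an intersection has at most $\frac32l(l-1)+2$ real components, where $l=\lfloor n/2\rfloor+1$. This is at most $\frac38n(n+2)+2$. Adding the three bounds completes the proof. $\square$
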